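\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{rnd}{RND problem}
\newtheorem*{rndhh}{$\text{RND}_{\text{HH}}$ problem}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\HH}{$\text{RND}_{\text{HH}}$}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rad}{rad}

\title{Hierarchical hubbing for demands routable on an arbitrary undirected graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In robust network design, capacity is reserved for a whole set of possible traffic patterns. A hierarchical hubbing serves these patterns by sending all traffic through a tree of hubs. Olver showed that the cheapest hierarchical hubbing can be found efficiently when the patterns are those routable on a given capacitated tree, and asked for which sets of patterns the problem is tractable.

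We consider the symmetric patterns routable on an arbitrary undirected edge-capacitated graph, which may have any number of nodes besides the $k$ terminals. We give a randomized $O(\log\log k)$-approximation to the cheapest hierarchical hubbing, where tree embeddings give $O(\log k)$. The proof shows that the non-terminal nodes can be placed in the network before the hub tree is chosen, at the loss of only a constant factor. We also solve the problem exactly in polynomial time when the graph is planar with its terminals on a bounded number of faces, and show that it is NP-hard for series-parallel graphs.
\end{abstract}

\section{Introduction}

\subsection{Robust network design}

The traffic in a network changes much faster than the network can be rebuilt. \emph{Robust network design}, formulated by Ben-Ameur and Kerivin~\cite{BK}, therefore asks for one capacity reservation that serves a prescribed set of traffic patterns.

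The network is a connected undirected graph $G=(V,E)$, in which a unit of capacity on edge $e$ costs $c(e)\ge0$. There is a set $W\subseteq V$ of $k\ge4$ \emph{terminals}. A traffic pattern $D$ gives a demand $D_{ij}\geq 0$ for each unordered pair of terminals, so demands are symmetric throughout. The set $\U$ of patterns to be served is the \emph{universe}. Routes are fixed before the pattern is known.

\begin{rnd}
Choose a walk $P_{ij}$ for each pair of terminals, and capacities $u:E\to\mathbb R_+$, such that every $D\in\U$ fits within $u$ when routed along these walks. Minimize $\sum_e c(e)u(e)$.
\end{rnd}

The best understood universe is the \emph{hose model}~\cite{FST,Duf}, which bounds only the total demand at each terminal. There it is optimal to route everything through one hub, by results of Gupta et al.~\cite{GKKRY} and Goyal et al.~\cite{GOS}.

\subsection{Graph universes}

A universe can be described by a second network whose service is to be reproduced. Let $H$ be an undirected graph on a node set $N\supseteq W$, with edge capacities $b$. The \emph{graph universe} $\U(H^b)$ consists of the patterns that can be routed in $H$, as a fractional multicommodity flow, within $b$. The nodes in $N\setminus W$ are internal switches of $H$ and have no location in $G$.

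A star gives the hose model. Olver and Shepherd~\cite{OS} proposed describing universes in this way and studied the case of a tree, the \emph{generalized VPN problem}. A tree can express only nested groups of terminals. A general graph can also express rings, meshes and sites attached to several switches.

By the max-flow min-cut theorem, the largest demand that a pattern in $\U(H^b)$ sends between $S\subseteq W$ and $W\setminus S$ is
\[
 f(S)=\min\{b(\delta(X)) : X\subseteq N,\ X\cap W=S\}.
\]

\subsection{Hierarchical hubbing}

A \emph{hub tree} is a tree with leaf set $W$. A \emph{hierarchical hubbing}~\cite{OS} maps the internal vertices of a hub tree to vertices of $G$, and its edges to paths called cables. Each demand follows the image of its path in the tree. Fr\'echette et al.~\cite{FSTW} made the choice of hub tree part of the problem.

\begin{rndhh}
Choose a hub tree and map it into $G$, fixing the terminals. Each cable receives the largest load that a pattern in $\U$ puts on its tree edge, and $u(e)$ is the total capacity of the cables using $e$. Minimize $\sum_e c(e)u(e)$.
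\end{rndhh}

For a given hub tree, the best map is found by dynamic programming~\cite{OS}. Olver~\cite{Olv} proved that for a tree universe, the tree defining the universe is an optimal hub tree in every network. He raised the question of which universes make \HH{} tractable. Once $H$ has cycles there need not be such a canonical choice: for a $4$-cycle on four terminals, the best hub tree already depends on the network.

The best published guarantee we know for graph universes is the one that holds for all universes. This is $O(\log k)$, obtained by embedding the terminals into a random tree~\cite{FRT}; the observation is credited to Gupta in~\cite{FSTW}, where the possibility of a better ratio is left open. That analysis compares against the RND optimum, which for general universes can be a logarithmic factor below the \HH{} optimum~\cite{FSTW}.

\begin{remark}\label{rem:sparse}
If $N=W$, then \HH{} is a metric version of Hu's communication tree problem~\cite{Hu}, with demand matrix $b$ and extra hubs allowed; see~\cite{FSTW}. One might try to reach this case by replacing $H$ with a graph on $W$ that has nearly the same cut function $f$. However, every such \emph{cut sparsifier} may have to distort $f$ by a factor $\Omega(\log^{1/4}k)$~\cite{CLLM}.
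\end{remark}

\section{Hierarchical hubbing for graph universes}

Our main result holds for every undirected edge-capacitated graph $H^b$ and every network $G$.

\begin{theorem}\label{thm:main}
There is a randomized algorithm, running in expected polynomial time, that finds a hierarchical hubbing for $\U(H^b)$ of cost $O(\log\log k)$ times that of the cheapest hierarchical hubbing.
\end{theorem}

The ratio does not depend on the sizes of $G$ and $H$, and it lies below the sparsifier barrier of Remark~\ref{rem:sparse}. We also extend exact solvability well beyond trees, which have a single face.

\begin{theorem}\label{thm:planar}
Suppose $H$ is given with a planar embedding in which $\nu$ faces cover the terminals. Then an optimal hierarchical hubbing for $\U(H^b)$ can be found in time $k^{O(\nu)}$ times a polynomial in the input size. With no bound on $\nu$, the problem is NP-hard even for series-parallel $H$.
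\end{theorem}

\subsection{Preliminaries}

We scale $c$ and $b$ to be integral and let $d$ be the shortest path metric of $G$. Vertices at distance zero are identified, so terminals may share a location. We call the elements of $V$ \emph{points} and those of $N$ \emph{nodes}. Let $L$ be the least positive integer with $2^L>\diam V$. Sums over $uv$ range over $E(H)$, and $[A]$ is $1$ if $A$ holds and $0$ otherwise. All implied constants are absolute.

Let $\OPT$ be the \HH{} optimum. It is zero exactly when any two terminals joined by a path of positive capacity share a location. That case is trivial, so we assume $\OPT\ge1$.

\begin{definition}
A \textbf{placement} is a map $p:N\to V$ that fixes the terminals. A \textbf{layout} is a tree $R$ with maps $\psi:N\to V(R)$ and $\phi:V(R)\to V$ such that $\phi\circ\psi$ is a placement. An edge $xy$ of $R$ has length $d(\phi(x),\phi(y))$. We write $d_R(u,v)$ for the distance in $R$ between $\psi(u)$ and $\psi(v)$. The \textbf{cost} of the layout is $\sum_{uv}b(uv)\,d_R(u,v)$.
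\end{definition}

The \emph{load} of an edge of $R$ is the total capacity of the edges of $H$ whose ends it separates. The cost is thus the sum of load times length.

We say that $R$ has \emph{light depth} at most $q$ if it can be rooted, and its vertices partitioned into vertical \emph{heavy paths}, so that each path from the root uses at most $q$ edges outside the heavy paths. These edges are \emph{light}. A tree with $k$ leaves has light depth at most $\log_2k$: continue each heavy path into the child with the most leaves below it.

\begin{lemma}\label{lem:layout}
Any layout can be converted efficiently into a hierarchical hubbing of no greater cost. Conversely, there is a layout of cost $\OPT$ and light depth at most $\log_2k$.
\end{lemma}

\begin{proof}
Given a layout, attach each terminal $w$ to $\psi(w)$ as a new leaf, by an edge of length zero. Repeatedly delete non-terminal leaves. An edge that separates $S$ from $W\setminus S$ has load at least $f(S)$, so laying cables along shortest paths proves the first claim. Vertices of degree two may also be suppressed, by the triangle inequality.

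For the converse we use the uncrossing argument of~\cite{Olv}. Root an optimal hub tree at a leaf, and let $W_e$ be the set of terminals below the edge $e$. Let $X_e$ be an inclusion-minimal set attaining $f(W_e)$. If $e'$ is below $e$, submodularity shows that $X_{e'}\cap X_e$ attains $f(W_{e'})$, so $X_{e'}\subseteq X_e$. If neither edge is below the other, the same argument applied to $X_{e'}$ and $N\setminus X_e$ gives $X_{e'}\cap X_e=\emptyset$. Hence for each node $v$, the edges $e$ with $v\in X_e$ form a possibly empty path from the root. Let $\psi(v)$ be its lower end. The load of $e$ is then $b(\delta(X_e))=f(W_e)$.
\end{proof}

We will twice solve a \emph{labelling problem} of the following kind. There is an interval of integer levels. Each node $v$ must receive a label $\lambda_i(v)$ at each level $i$, and has the dummy label $*$ just above the top level. For each $v$ and $i$, the allowed pairs $(\lambda_{i+1}(v),\lambda_i(v))$ are listed explicitly. The cost is
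\[
 \sum_{uv}b(uv)\sum_i2^i\,[\lambda_i(u)\ne\lambda_i(v)].
\]
The next lemma adapts the rounding of Kleinberg and Tardos~\cite{KT}. Munagala et al.~\cite{MST} used that rounding to find near-optimal random embeddings into ultrametrics.

\begin{lemma}\label{lem:label}
A feasible labelling problem can be solved within a constant factor in expected polynomial time.
\end{lemma}

\begin{proof}
For each $v$ and $i$, let $x_v^i$ be a distribution on the allowed pairs, with matching marginals on consecutive levels. Minimize $\sum_{uv}b(uv)\sum_i2^i\|x_u^i-x_v^i\|_1$. This linear program has value at most three times the optimum.

Round from the top down. The nodes with label $\beta$ at level $i+1$ share a sequence of independent uniform pairs $(\beta',\theta)$, where $\beta'$ is a label and $\theta\in[0,1]$. Node $v$ takes the first $\beta'$ with $\theta<x_v^i(\beta'\mid\beta)$. This preserves all marginals. Two such nodes take different labels with probability at most $\|x_u^i(\cdot\mid\beta)-x_v^i(\cdot\mid\beta)\|_1$.

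Nonnegative vectors $y,y'$ of masses $m,m'>0$ satisfy $m\|y/m-y'/m'\|_1\le2\|y-y'\|_1$. Summing over $\beta$, the probability that $i$ is the highest level at which $u$ and $v$ differ is at most $2\|x_u^i-x_v^i\|_1$. In that event the edge costs at most $2^{i+1}b(uv)$. So the expected cost is at most four times the LP value, and we repeat until the cost is at most eight times this value.
\end{proof}

\subsection{Main theorem}

We separate the choice of the tree from the choice of the placement.

\begin{theorem}\label{thm:fixed}
Given a placement $p$, we can find in expected polynomial time a layout with placement $p$ and the following guarantee. If some layout with placement $p$ has cost $K$ and light depth at most $q$, then ours has cost $O(K\log(q+2))$.
\end{theorem}

\begin{theorem}\label{thm:place}
In expected polynomial time we can list polynomially many placements, one of which is the placement of a layout of cost $O(\OPT)$ and light depth at most $\log_2k+1$.
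\end{theorem}

To obtain Theorem~\ref{thm:main}, apply Theorem~\ref{thm:fixed} to every placement on the list, and convert the cheapest result by Lemma~\ref{lem:layout}. We treat a fixed placement first, and then the general case.

\subsection{Fixed placements}

Fix $p$, and measure distances from a node $v$ as distances from $p(v)$. Note that $\sum_{uv}b(uv)d(u,v)\le K$.

A hierarchical clustering pays at every distance scale, which is wasteful when the traffic runs along a line. We therefore let each cluster carry a path, to which much smaller clusters can attach directly. There are exponentially many paths. The main task is to show that a polynomial list of them, computed from flows in $H$, is enough.

\paragraph{Trunks and itineraries.}
A \emph{trunk} is a nonempty finite sequence of points. It is \emph{$\kappa$-monotone} if there is a point $o$ such that, with $h=d(o,\cdot)$, consecutive points $x,x'$ satisfy
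\begin{equation}\label{eq:mono}
 h(x')-h(x)\ge d(x,x')/\kappa .
\end{equation}
The length of the trunk between any two of its points $x,y$ is then at most $\kappa|h(x)-h(y)|\le\kappa d(x,y)$. The \emph{$(o,\kappa)$-thinning} of a sequence keeps its first point, and then keeps each point $x'$ that satisfies \eqref{eq:mono} with the last kept point $x$. The result is $\kappa$-monotone.

\begin{definition}
An \textbf{itinerary} is a labelling by trunks, on levels $L,\dots,0$, such that for all $v$ and $i$,
\[
 d(v,\lambda_i(v))<2^i,\qquad\text{and}\qquad
 \diam\lambda_i(v)<2^{i+1}\ \text{ if }\lambda_i(v)\ne\lambda_{i+1}(v).
\]
A \textbf{stage} of level $i$ is a prefix $(\lambda_L(v),\dots,\lambda_i(v))$ with $\lambda_i(v)\ne\lambda_{i+1}(v)$. Its trunk is $\lambda_i(v)$, and its members are the nodes having this prefix.
\end{definition}

\begin{lemma}\label{lem:build}
An itinerary of cost $C$ with $4$-monotone trunks can be converted efficiently into a layout with placement $p$ and cost $O(C+K)$.
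\end{lemma}

\begin{proof}
For each stage, create a path that copies its trunk. Join the paths of level $L$ to a common root, located anywhere. For a stage of level $i<L$, join its first point to the nearest point on the path of the preceding stage. The new edge and the path both have length $O(2^i)$. By integrality, $p(v)$ lies on the path of the last stage of $v$, and we put $\psi(v)$ there.

If $u$ and $v$ have the same labels, then $d_R(u,v)\le4d(u,v)$. Otherwise let $i$ be the highest level at which they differ. If $i=L$, then $d_R(u,v)=O(2^L)$. If $i<L$, both are within tree distance $O(2^i)$ of the path of their last common stage. That path is $4$-monotone, so $d_R(u,v)\le4d(u,v)+O(2^i)$.
\end{proof}

Itineraries are easier to construct in a looser form.

\begin{definition}
A \textbf{plan} is a finite sequence of \textbf{items} $(S,\tau,s)$, each consisting of a set $S\subseteq N$, a trunk $\tau$ and a scale $s\ge0$, such that
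\begin{itemize}
\item[(P1)] the first item has $S=N$ and $s\ge2^L$;
\item[(P2)] $\diam\tau\le s$ for each item;
\item[(P3)] for each item and each $v\in S$, the distance $d(v,\tau)$ is at most the largest scale of a later item containing $v$ (or is $0$, if there is none).
\end{itemize}
An edge $uv$ costs $b(uv)$ times the largest scale of an item that contains exactly one of $u,v$. The cost of the plan is the sum over all edges.
\end{definition}

It suffices to check (P2) and (P3) up to a constant factor, since all scales can be multiplied by that factor. Items with $S=\emptyset$ are discarded.

A plan gives an itinerary using the same trunks: let $\lambda_i(v)$ be the trunk of the last item that contains $v$ and has scale at least $2^i$. The two conditions follow from (P3) and (P2). If $\lambda_i(u)\ne\lambda_i(v)$, the later of the two defining items contains exactly one of $u,v$. So the itinerary costs at most twice as much as the plan.

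\paragraph{Monotone trunks suffice.}
The next lemma is the only place where more than a constant factor is lost. Its second half is in the spirit of the corona decompositions of David and Semmes~\cite{DS}.

\begin{lemma}\label{lem:mono}
There is an itinerary with $2$-monotone trunks and cost $O(K\log(q+2))$.
\end{lemma}

\begin{proof}
Let $(R,\psi,\phi)$ be the layout of cost $K$ and light depth at most $q$. The depth of a vertex is its distance from the root, and $|Q|$ denotes the length of a path $Q$.

\emph{Strands and cuts.}
We split the loads into vertical paths called \emph{strands}, working upwards from the leaves. An edge of load $\mu$ carries exactly $\mu$ strands. Of the strands arriving at its lower end, it extends the $\mu$ that start deepest. If fewer arrive, it extends them all and starts new ones. The strands have total length $K$.

Consider a band of depths $[a,a']$, where $a\geq 0$ is a multiple of $2^j$ and $a'=a+2^j$. An \emph{entry edge} goes from depth at most $a$ to depth greater than $a$. An edge is \emph{full} if all its strands start at depth at least $a'$. The \emph{cut} of the band consists of the topmost full edges among the entry edges and the edges below them.

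A vertical path \emph{crosses} the band if it joins depth at most $a$ to depth at least $a'$. Such a path contains exactly one edge of the cut, because an edge whose lower end has depth at least $a'$ is full. For the same reason, each cut edge has its upper end at depth less than $a'$, and its lower end has depth greater than $a$.

Moreover, every strand on a cut edge crosses the band. Indeed, the edges above the cut edge, up to and including the entry edge, are not full. Each of them therefore extends all arriving strands that start at depth at least $a'$.

\emph{Pieces.}
Choose $m\ge L$ with $2^m$ greater than the height of $R$. For $0\le i\le m$, the \emph{pieces} of level $i$ are the components left after deleting the cuts of all bands of widths $2^j$ with $i\le j<m$. A piece of level $i$ has height less than $2^{i+1}$, and a piece of level $0$ has height zero.

For a piece $Z$ of level $i<m$, let $Z^+$ be the piece of level $i+1$ containing it. Call $Z$ \emph{fresh} if the top vertices of $Z$ and $Z^+$ lie on different heavy paths. The piece $R$ of level $m$ is also fresh. For a fresh piece of level $i$, put $S_Z=\psi^{-1}(Z)$ and $s_Z=2^{i+2}$. We claim that
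\begin{equation}\label{eq:fresh}
 \sum_{Z\text{ fresh}}s_Z\,b(\delta(S_Z))=O(K\log(q+2)).
\end{equation}

The quantity $b(\delta(S_Z))$ is at most the total load of the tree edges leaving $Z$. Each such edge $e$ lies in the cut of a band of some width $2^j\ge2^i$. Charge $s_Z$ to every strand on $e$, on account of the pair $(e,j)$. A strand receives less than $2^{j+4}$ on account of one pair.

Fix a strand $Q$ and a value $j$. The charged edges of $Q$ belong to distinct bands crossed by $Q$, so there are at most $\lfloor|Q|/2^j\rfloor$ of them. There are also at most $6q$. To see this, note that by freshness the upper end of a charged edge lies at most $2^{j+2}$ below the upper end of a light edge on the path from the root to the bottom of $Q$. For one light edge, all but the lowest of these charged edges lie within a range of depths of length $2^{j+2}$. This range meets the interiors of at most five bands.

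The total charge to $Q$ is therefore at most
\[
 \sum_{j\ge0}2^{j+4}\min\{6q,\lfloor|Q|/2^j\rfloor\}=O(|Q|\log(q+2)),
\]
which proves \eqref{eq:fresh}.

\emph{Spines.}
The \emph{spine} of a fresh piece $Z$ is its intersection with the heavy path through its top. For $v\in S_Z$, descend from $Z$ through the pieces containing $\psi(v)$. Stop just before the next fresh piece $Z'$, or at level $0$ if there is none. The top of the piece reached is the \emph{anchor} of $v$ in $Z$. It lies on the spine. Its distance from $\psi(v)$ is at most $s_{Z'}$, and is zero if $Z'$ does not exist.

For an edge $e$ of the spine, let $\mu_Z(e)$ be the capacity of the edges of $H[S_Z]$ whose anchors it separates. An edge $uv$ can have different anchors only in the last fresh piece that contains both its ends. These anchors are at distance at most $d_R(u,v)$ plus the scales of the next fresh pieces of $u$ and $v$, and each of those pieces separates $u$ from $v$. By \eqref{eq:fresh},
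\begin{equation}\label{eq:travel}
 \sum_Z\sum_e\mu_Z(e)|e|=O(K\log(q+2)).
\end{equation}

\emph{Straightening a sequence.}
Any sequence $Y$ of points can be split recursively as follows. Given an interval $J$ of $Y$, let $o$ be its first point and $\rad J=\max_{y\in J}d(o,y)$. Let $\tau_J$ be the $(o,2)$-thinning of $J$. If $J$ has at least two points, split it into children, starting a new child at each kept point. The second point is always kept, so the recursion ends.

Within a child $J'$, the value of $d(o,\cdot)$ exceeds its value at the first point of $J'$ by at most $\frac12\rad J'$. Hence $\rad J$ is at most $\frac12\sum_{J'}\rad J'$ plus the lengths of the steps between consecutive children. Each step of $Y$ occurs in this way once. Summing over all intervals in the recursion gives
\begin{equation}\label{eq:pack}
 \sum_J\rad J\le2|Y|.
\end{equation}

\emph{The plan.}
The plan has one block of items for each fresh piece $Z$, in order of decreasing level. For $j\ge0$, a \emph{$j$-run} is a maximal subpath of the spine, possibly a single vertex, whose edges all have $\mu_Z(e)\ge2^j$. The whole spine is the only $(-1)$-run.

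For $j=-1,0,1,\dots$, until all runs are single vertices, process each $j$-run $A$ as follows. First output an item containing the nodes anchored in $A$. Its trunk is the first point of $A$, and its scale is $|A|$, or $s_Z$ if $j=-1$. Then apply the recursion to the sequence of first points of the $(j+1)$-runs in $A$. For each interval $J$, parents before children, output an item with trunk $\tau_J$ and scale $2\rad J$. It contains the nodes anchored in the runs that $J$ represents.

Conditions (P1) and (P2) are clear. For (P3), travel from $v$ to its anchor, from there to the first point of its $(j+1)$-run, and from there to the trunk of the item. Each of these three distances is zero or at most the scale of a later item containing $v$.

All scales in the block are at most $s_Z$, so \eqref{eq:fresh} pays for the edges leaving $S_Z$. If an item output for $A$ separates an edge of $H[S_Z]$, then its anchors are separated by one of at most two spine edges bounding the item. These have $\mu_Z(e)<2^{j+1}$. By \eqref{eq:pack}, the resulting cost is $O(2^j|A|)$ for $j\ge0$, and it is zero for $j=-1$. The sum over all runs is $O(\sum_e\mu_Z(e)|e|)$, and \eqref{eq:travel} completes the proof.
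\end{proof}

\paragraph{Trunks from flows.}
Let $o$ be a point, and call $h(v)=d(o,v)$ the \emph{height} of a node $v$. For a real interval $J=[a,a']$ with $a<a'$, fix a maximum flow in $H^b$ from $\{h\le a\}$ to $\{h\ge a'\}$. Decompose it into at most $|E(H)|$ paths whose internal nodes have heights in $(a,a')$. Fix also a minimum cut $X_J$, so that
\[
 \{h\le a\}\subseteq X_J\subseteq\{h<a'\}.
\]
The paths saturate $\delta(X_J)$, and each crosses it once. We make the same choices whenever the source and sink sets are the same, so there are $O(|N|^2)$ flows for each $o$.

Let $\mathcal T$ consist of all single points and, for every $o$, the $(o,4)$-thinnings of its flow paths and of all concatenations of two of them. This is a list of $4$-monotone trunks that can be computed in polynomial time.

\begin{lemma}\label{lem:flow}
If there is an itinerary with $2$-monotone trunks and cost $C$, then there is one with trunks from $\mathcal T$ and cost $O(C+K)$.
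\end{lemma}

\begin{proof}
We construct a plan. It starts with an item on $N$ with a one-point trunk and scale $2^L$. It then has one block for each stage of the given itinerary, in order of decreasing level.

Fix a stage of level $i$, with member set $S$ and trunk $\gamma$, and put $s=2^{i+2}$. Then $\diam S\le s$. Let $h=d(o,\cdot)$ witness that $\gamma$ is $2$-monotone. The block opens with an item on $S$ of scale $s$, whose trunk is the location of any member.

If $v\in S$ has a next stage, of level $i'$, let its \emph{group} be the members of that stage, and put $r(v)=2^{i'+2}$. This is the scale of the item that opens the next block of $v$. Otherwise its group is $\{v\}$ and $r(v)=0$. Both $d(v,\gamma)$ and the diameter of the group are at most $r(v)$. Since $\gamma$ is $2$-monotone,
\begin{equation}\label{eq:star}
 d(u,v)\le2|h(u)-h(v)|+3r(u)+3r(v)\qquad(u,v\in S).
\end{equation}

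Call an edge $e=uv$ of $H$ \emph{local} if it has an end in $S$ and does not lie inside one group. Let $h(e)$ be the height of one of its ends in $S$. Put $\ell(e)=d(u,v)+r(u)+r(v)$ if both ends are in $S$, and $\ell(e)=s$ otherwise. Let
\[
 \Lambda=\sum_{e\text{ local}}b(e)\ell(e).
\]
An edge is local only for the last stage containing both its ends, and for the stages containing exactly one. If its ends first differ at level $j$, the latter stages have level at most $j$, and there are at most two per level. So the values $\Lambda$ sum to $O(C+K)$ over all stages. It suffices to complete the block so that its items cost $O(\Lambda)$.

\emph{Rounds.}
Take an interval of length $s$ containing $h(S)$. In each round it is divided into closed dyadic subintervals, the \emph{slabs}, with adjacent slabs differing in width by a factor of at most two. The first round has one slab.

A flow path for a slab $J$ is \emph{usable} if it contains a local edge, and all its local edges have $\ell(e)\le|J|/48$. A usable path $P$ stays in $S$, and has the following property:
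\begin{equation}\label{eq:witness}
\parbox{0.85\textwidth}{for each edge $xx'$ of $P$, there is a local edge $e$ of $P$ such that $d(x,x')$, $r(x)$, $r(x')$, $|h(x)-h(e)|$ and $|h(x')-h(e)|$ are all at most $\ell(e)$.}
\end{equation}
Indeed, take $xx'$ itself if it is local, and otherwise a local edge of $P$ with an end in the common group of $x$ and $x'$. In particular, all heights on $P$ are within $|J|/48$ of $J$.

Let $F_J$ be the total flow on usable paths. If $F_J>0$, choose a usable path $P_J$ at random, with probability proportional to its flow.

For a local edge $e$, define $\Delta_e(t)=5\ell(e)-|t-h(e)|$. Let $\eta(t)$ be the maximum of the functions $\Delta_e(t)$, over the local edges of all paths chosen in this round, and of the functions $|J|/8-\operatorname{dist}(t,J)$, over the slabs with $F_J=0$.

The function $\eta$ is $1$-Lipschitz. It is positive on each slab $J$: if $F_J>0$, apply \eqref{eq:witness} to an edge of $P_J$ whose ends have distinct heights that enclose $t$. The functions contributed by $J$ are at most $|J|/8$, and are positive only within distance $|J|/8$ of $J$. Consequently $\eta\le|J|/4$ on $J$, and on the middle half of $J$ only the contributions of $J$ itself are positive.

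The slabs of the next round are the maximal dyadic subintervals $J'$ with $|J'|\le\min_{J'}\eta$. By maximality and the Lipschitz property,
\begin{equation}\label{eq:whitney}
 |J'|\le\eta(t)<4|J'|\qquad(t\in J').
\end{equation}
So adjacent widths again differ by a factor of at most two, and widths shrink by a factor of at least four in each round.

\emph{Items.}
Let $J_1,\dots,J_m$ be the slabs of a round, in increasing order. The chain
\[
 \emptyset\subseteq X_{J_1}\subseteq\dots\subseteq X_{J_m}\subseteq N
\]
divides $S$ into \emph{cells}. Each cell is bounded by the cuts of one or two consecutive slabs, and its heights lie in those slabs. Let $\omega$ be the smaller of their widths.

For each cell, output an item of scale $\omega$ that contains the nodes $v$ of the cell with $r(v)\le\omega/48$. Concatenate, in order, the paths chosen for its slabs, and let the trunk $\tau$ be the $(o,4)$-thinning of the result. If no path was chosen for these slabs, let $\tau$ be the location of a member of the item. Then $\tau\in\mathcal T$. By \eqref{eq:star}, the members and the trunk together have diameter $O(\omega)$, which gives (P2).

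\emph{Condition (P3).}
Let $v$ be a member of this item, and put $t=h(v)$. We show that
\begin{equation}\label{eq:close}
 d(v,\tau)=O(\eta(t)+r(v)).
\end{equation}
If $t$ lies in a slab $J$ of the cell with $F_J=0$, this holds because $\eta(t)\ge|J|/8$.

Otherwise let $x$ be the first node of the concatenation with $h(x)\ge t$. Either $x$ is the very first node and $h(x)=t$, or $x$ has a predecessor on the same path of height less than $t$. (A second path starts no higher than the first one ends.) In both cases \eqref{eq:witness} gives $r(x)\le\eta(t)$ and $h(x)-t\le\eta(t)$.

Let $y$ be the last node kept by the thinning up to and including $x$. If $x$ is not kept, then $h(y)<t$ and $h(x)-h(y)<d(x,y)/4$. With \eqref{eq:star}, this yields
\[
 t-h(y)\le h(x)-h(y)\le\tfrac32\bigl(r(x)+r(y)\bigr).
\]
If moreover $r(y)>r(x)$, apply \eqref{eq:witness} to an edge at $y$. We obtain $e$ with $\ell(e)\ge r(y)$ and $|t-h(e)|\le4\ell(e)$, so $\eta(t)\ge r(y)$. Thus in all cases $r(y)\le\eta(t)$ and $|t-h(y)|\le3\eta(t)$. Now \eqref{eq:star} gives \eqref{eq:close}.

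Let $\omega'$ be the scale for the cell of $v$ in the next round. By \eqref{eq:whitney}, $\eta(t)<8\omega'$. Either $v$ belongs to the item of that cell, or $r(v)>\omega'/48$. So \eqref{eq:close} implies (P3) up to a constant. The same alternative, applied to the first round, handles the opening item.

We stop after enough rounds that the term $O(\eta(t))$ in \eqref{eq:close} is below $1$. By integrality, the items of the last round satisfy $d(v,\tau)=O(r(v))$, as required.

\emph{Cost.}
The opening item costs at most $\Lambda$. Suppose that the item of a cell, of scale $\omega$, contains $u$ but not $v$, and let $e=uv$. If $e$ is local with $\ell(e)>\omega/48$, then $\omega=O(\ell(e))$. An edge pays only for its largest scale, so these cases cost $O(\Lambda)$ in total.

Otherwise $v\in S$ and $r(v)\le\omega/48$. Then $v$ lies outside the cell, and so $e\in\delta(X_J)$ for one of the cell's slabs $J$. The flow paths for $J$ saturate $e$. Each path through $e$ contains a local edge, because the group of $u$ has diameter less than $|J|$. If the path is not usable, it contains a local edge $e'\ne e$ with $\ell(e')>|J|/48$. As the path has at least two edges, some end of $e'$ has its height in the interior of $J$.

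For a fixed $e'$, the slabs with these two properties have total width $O(\ell(e'))$, because widths shrink geometrically. Hence the block costs
\[
 O\Bigl(\Lambda+\sum_J|J|F_J\Bigr),
\]
where the sum is over the slabs of all rounds.

It remains to bound this sum in expectation. For $t$ interior to a current slab $J$, let $\Psi(t)$ be the total capacity of the local edges with $\Delta_e(t)>0$ and $\ell(e)\le|J|/48$. This quantity never increases from one round to the next, and initially $\int\Psi(t)\,dt\le10\Lambda$.

Suppose that $F_J>0$ and that $t$ is in the middle half of $J$. For a usable path $P$, let $M(P)>0$ be the largest value $\ell(e)$ among its local edges with $\Delta_e(t)>0$. The next slab at $t$ has width at most $\eta(t)\le5M(P_J)$. So every edge with $\ell(e)\ge M(P_J)$ ceases to count in $\Psi(t)$.

Since the flow respects capacities, $\Psi(t)$ drops by at least the flow on the usable paths $P$ with $M(P)\ge M(P_J)$. By symmetry between two independent samples, this flow has expectation at least $F_J/2$. Integrating over $t$ and summing over the rounds gives
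\[
 \mathbb E\sum_J\frac{|J|}{2}\cdot\frac{F_J}{2}\le10\Lambda .
\]
Some outcome of the random choices therefore has cost $O(\Lambda)$.
\end{proof}

Finding the cheapest itinerary with trunks from $\mathcal T$ is a labelling problem of polynomial size. By Lemmas~\ref{lem:mono} and~\ref{lem:flow}, its optimum is $O(K\log(q+2))$. The algorithm solves it by Lemma~\ref{lem:label} and applies Lemma~\ref{lem:build}. This proves Theorem~\ref{thm:fixed}.

\subsection{General graph universes}

We now prove Theorem~\ref{thm:place}. Let $(R,\psi,\phi)$ be the optimal layout from Lemma~\ref{lem:layout}, and let $p^*$ be its placement. We do not try to recover $p^*$. It turns out that a placement $p$ may be far from $p^*$, as long as it is accurate at the ends of the edges $uv$ with $p(u)\ne p(v)$. We will find a short list that contains such a placement whatever $p^*$ is.

Both steps use a random clustering at varying scales, of a type familiar from $0$-extension and Lipschitz extension~\cite{CKR,LN}.

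\begin{lemma}\label{lem:cluster}
Let $\rho:N\to\mathbb R_+$. There are random pairs $\pi(v)=(z(v),r(v))$, where $\rho(v)\le r(v)\le2\rho(v)$ and $z(v)$ is a vertex of $R$ within distance $r(v)$ of $\psi(v)$, such that for all $u,v$,
\[
 \mathbb E\bigl((r(u)+r(v))\,[\pi(u)\ne\pi(v)]\bigr)\le6d_R(u,v)+12|\rho(u)-\rho(v)|.
\]
\end{lemma}

\begin{proof}
Choose $\theta,\theta'\in[0,1)$ independently and uniformly. If $\rho(v)=0$, put $\pi(v)=(\psi(v),0)$. Otherwise obtain $r(v)$ by rounding $\rho(v)$ up to the form $2^{j+\theta}$ with $j\in\mathbb Z$. Delete the edges of $R$ whose range of depths meets $(\theta'+\mathbb Z)\,r(v)$, and let $z(v)$ be the top of the component containing $\psi(v)$.

Suppose $\rho(u)\ge\rho(v)$. If $\rho(u)\ge2\rho(v)$, then $r(u)+r(v)\le6(\rho(u)-\rho(v))$. Otherwise $r(u)+r(v)\le6\rho(v)$. The radii then differ with probability at most $\log_2(\rho(u)/\rho(v))\le2(\rho(u)-\rho(v))/\rho(v)$. Given equal radii, $z(u)\ne z(v)$ with probability at most $d_R(u,v)/\rho(v)$.
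\end{proof}

For a placement $p$ and a function $\alpha:N\times V\to\mathbb R_+$, define
\[
 \Phi(p,\alpha)=\sum_{uv}b(uv)\,[p(u)\ne p(v)]\,\bigl(\alpha(u,p(u))+\alpha(v,p(v))\bigr).
\]
This is linear in $\alpha$. We think of $\alpha$ as a guess for the unknown function $\alpha^*(v,x)=d(p^*(v),x)$.

\begin{lemma}\label{lem:repair}
Every placement $p$ is the placement of a layout of cost $O(\OPT+\Phi(p,\alpha^*))$ and light depth at most $\log_2k+1$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cluster} with $\rho(v)=d(p^*(v),p(v))$. For each pair $(z,x)$ that occurs as $(z(v),p(v))$, attach to $z$ one new leaf located at $x$, and move the corresponding nodes to it. Node $v$ moves by at most $2r(v)+\rho(v)\le3r(v)$ in the tree. The light depth grows by at most one.

The edges with $p(u)\ne p(v)$ gain at most $6\Phi(p,\alpha^*)$ in cost. If $p(u)=p(v)$, then $|\rho(u)-\rho(v)|\le d_R(u,v)$, and the two nodes share a leaf unless $\pi(u)\ne\pi(v)$. Their expected new distance is thus $O(d_R(u,v))$.
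\end{proof}

For $B\ge1$, let $\mathcal A_B$ be the polytope of functions $\alpha:N\times V\to[0,2^L]$ satisfying
\begin{gather*}
 \alpha(w,w)=0\quad(w\in W),\qquad
 |\alpha(v,x)-\alpha(v,y)|\le d(x,y)\quad(v\in N;\ x,y\in V),\\
 \sum_{uv}b(uv)\max_{x\in V}|\alpha(u,x)-\alpha(v,x)|\le B.
\end{gather*}
Separation over $\mathcal A_B$ is easy, and $\alpha^*\in\mathcal A_B$ whenever $B\ge\OPT$. The next lemma says that every guess in this polytope, correct or not, can be answered cheaply.

\begin{lemma}\label{lem:respond}
There is a constant $C_0$ such that, given $B\ge\OPT$ and a rational $\alpha\in\mathcal A_B$, we can find in expected polynomial time a placement $p$ with $\Phi(p,\alpha)\le C_0B$.
\end{lemma}

\begin{proof}
We set up a labelling problem. The levels run from $L+3$ down to some $i_0\le 0$ with $2^{i_0}$ at most every positive value of $\alpha$. A non-terminal $v$ may take a sequence $(*,\dots,*,x,\dots,x)$ with $x\in V$, provided that the level $i$ of the first $x$ satisfies $\alpha(v,x)\le2^i$. It may take $(*,\dots,*)$ if $\alpha(v,x)=0$ for some $x$. In either case we set $p(v)=x$. A terminal $w$ must take $(*,\dots,*)$, and $p(w)=w$.

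Suppose $p(u)\ne p(v)$. If both sequences consist of stars, then $uv$ contributes nothing to $\Phi(p,\alpha)$. Otherwise the sequences differ at the highest level $i$ at which either has a point, and $uv$ contributes at most $2^{i+1}b(uv)$. So $\Phi(p,\alpha)$ is at most twice the cost of the labelling. By Lemma~\ref{lem:label}, it suffices to show that some labelling costs $O(B)$.

Apply Lemma~\ref{lem:cluster} with $\rho(v)=\alpha(v,p^*(v))$. This vanishes on the terminals, and
\[
 |\rho(u)-\rho(v)|\le\max_x|\alpha(u,x)-\alpha(v,x)|+d_R(u,v).
\]
If $\rho(v)=0$, give $v$ only stars. Otherwise give it the point $x=\phi(z(v))$, starting at level $\lceil\log_2(2r(v))\rceil$. This is allowed, since $\alpha(v,x)\le\rho(v)+r(v)\le2r(v)$.

An edge $uv$ costs nothing if $\pi(u)=\pi(v)$, and at most $8b(uv)(r(u)+r(v))$ otherwise. The expected total is $O(B+\OPT)=O(B)$.
\end{proof}

We turn these answers into a list with the ellipsoid method, as in Carr and Vempala~\cite{CV}. We use the following standard fact~\cite{GLS}. Suppose an oracle answers every query point with a violated linear inequality, whose encoding length is bounded by a fixed polynomial in the input size. Then polynomially many queries, computed in polynomial time, produce inequalities with no common solution.

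\begin{proof}[Proof of Theorem~\ref{thm:place}]
Try each power of two $B$ from $1$ to $2^{L+1}b(E(H))$. Answer a query $\alpha\notin\mathcal A_B$ with a violated inequality of $\mathcal A_B$. For a query $\alpha\in\mathcal A_B$, run the algorithm of Lemma~\ref{lem:respond}. If its placement $p$ has $\Phi(p,\alpha)\le C_0B$, add $p$ to the list and return the inequality $\Phi(p,\cdot)\ge2C_0B$. Otherwise abandon this value of $B$.

The run with $\OPT\le B<2\OPT$ is never abandoned, so it produces inequalities with no common solution. Since $\alpha^*\in\mathcal A_B$, some listed placement satisfies $\Phi(p,\alpha^*)<2C_0B$. Now apply Lemma~\ref{lem:repair}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Planar universes}

A \emph{bond} of $H$ is a partition of $N$ into two nonempty connected sets. The bonds of a tree correspond to its edges, so the next lemma may be read as the counterpart for graphs of Olver's structural theorem. It is analogous to the result of Seymour and Thomas~\cite{ST} on bond carvings.

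\begin{lemma}\label{lem:bond}
If $H$ is $2$-connected, then there is an optimal hub tree with all internal degrees equal to three, each of whose edges splits $W$ as some bond of $H$ does. Capacities may be zero.
\end{lemma}

\begin{proof}
For an edge $e$ of a layout, let $n_e$ be the number of edges of $H$ whose ends it separates. Among the optimal layouts, choose one that minimizes the integer $\sum_e|e|\,n_e^2$. Contract the edges of length zero, and remove branches that contain no node.

Suppose that the nodes on one side of an edge $e$ split into nonempty sets $Y_1,Y_2$ with no edge of $H$ between them. Duplicate $e$ together with that side of the tree, and move $Y_2$ to the copy. The cost is unchanged. For each duplicated edge, its count is divided between the two copies. For $e$ itself both parts are positive, since $H$ is connected. This contradicts minimality, so every edge of the layout defines a bond.

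Move each node to its own new leaf, attached by an edge of length zero. These edges define bonds because $H$ is $2$-connected. Now consider a tree vertex of degree at least four. Its branches partition $N$ into connected sets with connected complements. Contracting these sets gives a $2$-connected graph $Q$.

There is an edge $xy$ of $Q$ with $Q-x-y$ connected. To find it, choose $xy$ and a component $C$ of $Q-x-y$ with $C$ as large as possible. Both $x$ and $y$ have neighbours in every component. If there were a second component, replacing $y$ by a neighbour of $x$ in it would give a component containing $C\cup\{y\}$.

Gather the branches $x$ and $y$ below a new edge of length zero. This edge defines a bond. Repeat until all degrees are at most three, and convert the layout as in Lemma~\ref{lem:layout}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Merge parallel edges, and make $H$ connected by adding edges of capacity zero within faces. While there is a cut vertex $v$, take edges $vx,vy$ that are consecutive around $v$ and lie in different blocks. Add an edge $xy$ of capacity zero alongside them. This cuts a triangle off a face. The rest of that face still contains $v$, because its boundary must pass through $v$ to return from $y$ to $x$. So we may assume that $H$ is $2$-connected, with $f$ and $\nu$ unchanged.

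By planarity, each side of a bond meets a facial cycle in a single arc, possibly empty or the whole cycle. Fix a terminal $w_0$. Let $\mathcal B$ be the family of nonempty sets $S\subseteq W\setminus\{w_0\}$ whose terminals on each of the $\nu$ faces are cyclically consecutive. It has $k^{O(\nu)}$ members and is easily listed.

We use a recursion like that for planar Steiner trees~\cite{EMV}. For $x\in V$, put $A(\{w\},x)=f(\{w\})\,d(w,x)$. For larger $S\in\mathcal B$, put
\[
 A(S,x)=\min\bigl\{f(S)\,d(x,y)+A(S_1,y)+A(S_2,y)\bigr\},
\]
where $y\in V$ and $(S_1,S_2)$ ranges over the partitions of $S$ into two members of $\mathcal B$. Every finite value of the recursion for $A(W\setminus\{w_0\},w_0)$ is the cost of a hierarchical hubbing. By Lemma~\ref{lem:bond}, the minimum is $\OPT$.

For hardness we reduce from satisfiability, much as Wu~\cite{Wu} did for two-source routing cost trees. Take a formula with $n$ variables and $m$ clauses. The network has vertices $a_0,\dots,a_n$. Join $a_{i-1}$ to $a_i$ by two paths, each with two edges of unit cost, whose middle vertices are the literals of variable $i$. Each clause is a further vertex, joined to its literals by edges of cost $2n$.

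The terminals are $a_0$, $a_n$ and the clauses. In $H$, join each clause to $a_0$ and to $a_n$ with capacity $1$, and join $a_0$ to $a_n$ with capacity $4nm$. This graph is series-parallel.

In a layout, let $P$ be the path between $\psi(a_0)$ and $\psi(a_n)$. The cost is $(4nm+m)|P|$ plus twice the sum of the tree distances from the clauses to $P$. Suppose it is at most $(4nm+m)2n+4nm$. Then $|P|=2n$, so $P$ follows a shortest path of $G$ and visits at most one literal of each variable. Every clause is then at distance at least $2n$ from $P$, and hence exactly $2n$. So $P$ visits a literal of every clause. Conversely, a satisfying assignment gives a layout of this cost.
\end{proof}

\section{Connection to oblivious routing}

Suppose that $G$ has positive integral capacities $\bar u$ in place of costs. A convex combination of hierarchical hubbings, with weights $\beta_j$ and reservations $u_j$, is a multipath oblivious routing. Its \emph{congestion} is $\max_e\sum_j\beta_ju_j(e)/\bar u(e)$.

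When $H^b$ is the capacitated network itself, these are the tree-based routings of R\"acke~\cite{Rac}, restricted to a set of terminals. Englert et al.~\cite{EGKRTT} showed that congestion $O(\log k)$ is then always achievable. Theorem~\ref{thm:main} lets us compete with the best such routing on the given instance.

\begin{corollary}
For every undirected edge-capacitated graph $H^b$, we can find in expected polynomial time a convex combination of hierarchical hubbings for $\U(H^b)$ whose congestion is $O(\log\log k)$ times the least possible for such a combination.
\end{corollary}

\begin{proof}
Let $\sigma$ be the ratio in Theorem~\ref{thm:main}. We may assume that the least congestion is positive. It then lies between $1/\bar u(E)$ and $2k\,b(E(H))$, so by trying powers of two we may assume we have an upper bound $B$ that is tight within a factor of two.

For all costs $c\ge0$ with $c\cdot\bar u=1$, some hubbing costs at most $B$, by averaging. So Theorem~\ref{thm:main} finds a reservation $u$ with $c\cdot u\le\sigma B$. Run the ellipsoid method on $c$, returning the inequality $c\cdot u\ge2\sigma B$. This gives polynomially many hubbings such that, for every such $c$, one of them costs less than $2\sigma B$. By the minimax theorem, some convex combination of them has congestion less than $2\sigma B$. A linear program finds it.
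\end{proof}

All guarantees in this paper are relative to hierarchical hubbings. We make no claim about the gap to unrestricted routings, which for tree universes is the subject of the Generalized VPN Conjecture~\cite{OS,Olv}. The proofs also use that $H$ is undirected and has capacities only on its edges. In particular, they do not cover the general capped hose model of~\cite{FSTW}.

\end{document}
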